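# THE PARABOLIC SEARCH OF MARTÍNEZ AND SANTOS WITHOUT SAFEGUARDS: REPULSION FROM FOLDS AND GENERIC CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** The nonlinear least-squares method of Martínez and Santos (1989) backtracks along a parabola that starts in a scaled gradient direction and ends at a Gauss-Newton point. That point is discarded unless it passes an angle test and a length test. We ask what happens when both tests are removed. For $C^2$ residuals, we prove that the iterates cannot converge to a non-stationary fold, the kind of point that traps line searches in Powell's example. The same holds for every non-stationary singularity of order less than three, and this threshold is sharp. On compact level sets we obtain two global results without a full-rank assumption. First, suppose that the Jacobian satisfies a generic transversality condition and that the tangent of the parabola receives an arbitrarily small random relative perturbation. Then, from every starting point, the gradient norms have infimum zero with probability one. Second, for any $C^2$ residual, the deterministic method has this property from almost every starting point after a suitable, arbitrarily $C^2$-small rotation of the residual, which leaves the objective function unchanged. Both statements are false for backtracking along a line.

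**Key Words:** Nonlinear least squares, Gauss-Newton method, curvilinear search, singular Jacobian, false convergence.

## 1. INTRODUCTION

Let $\Omega\subset\mathbb R^n$ be open, $m\ge n$, and let $F=(f_1,\dots,f_m)^T:\Omega\to\mathbb R^m$ be of class $C^2$. The problem under study is

$$\text{Minimize}\quad f(x)=\tfrac12\|F(x)\|^2,\qquad x\in\Omega. \tag{1}$$

We write $J$ for the Jacobian of $F$ and $g=J^TF$ for the gradient of $f$. A point is *stationary* if $g=0$, and *singular* if $J$ has rank less than $n$.

Martínez and Santos [6] proposed a method for (1) that treats an approximate Gauss-Newton step in two stages:

a) The step is replaced by a scaled gradient step if it is almost orthogonal to $g$, or if its length is not comparable with $\|g\|$.

b) The new point is found by backtracking along a parabola, which is tangent to the scaled gradient direction and ends at the step chosen in a).

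Their convergence proof rests on a). We ask how much b) achieves on its own.

Along a straight line, a safeguard is needed. Powell [9] exhibited a system of two equations for which Newton's method with exact line searches converges to a singular point that is not stationary. Byrd, Marazzi and Nocedal [1] analyzed this phenomenon, and Mascarenhas [7] gave an example of divergence of the Gauss-Newton method with bounded level sets. The usual remedies enforce an angle condition, as in [2], or secure at each iteration a fixed fraction of the decrease of a steepest descent step, as dogleg and trust-region methods do.

The closest result that we know is due to Donnini, Lapucci and Mansueto [3]. They prove global convergence for searches along curves, including parabolas, with a gradient-related tangent. They need no angle condition on the step to the end point of the parabola, but they assume that this step is bounded. That assumption fails near the singular points considered here, where the Gauss-Newton step blows up.

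Without a), a single search along the parabola may give an arbitrarily small fraction of the steepest descent decrease. Convergence has to come from the effect of each step on the next one. We prove the following:

i) Non-stationary folds, and more generally non-stationary points of order less than three, repel the iterates (Theorem 2.2). This holds for every starting point and every accuracy of the Gauss-Newton step.

ii) Suppose that the level set is compact and that $J$ is transversal to the manifolds of matrices of constant rank, as it is for almost every linear perturbation of a $C^\infty$ map. If the tangent of the parabola receives an arbitrarily small random relative perturbation, then $\inf_k\|g(x^k)\|=0$ almost surely, from every starting point (Theorem 3.1).

iii) On a compact level set, every $F$ is a $C^2$ limit of residuals with the same objective function for which the deterministic method gives $\inf_k\|g(x^k)\|=0$ from almost every starting point (Theorem 3.2).

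Section 2 contains the algorithm and the proof of i). The results ii) and iii) are proved in Section 3. The examples of Section 4 show that order three is sharp, that ii) needs both transversality and randomness, and that i)–iii) fail for line searches. Section 5 closes with an open question.

## 2. THE ALGORITHM WITHOUT SAFEGUARDS

Fix $\theta,\beta\in(0,1)$, $0<\underline M\le\overline M$, $\gamma\ge0$, $\rho\in[0,\frac12]$ and $x^0\in\Omega$. Put $f=+\infty$ outside $\Omega$. We denote by $\sigma(M)$ the smallest singular value of a matrix $M$, and we abbreviate $\sigma(x)=\sigma(J(x))$. The letters $c,C$ denote positive constants that may change from line to line.

**Algorithm 2.1**

Let $F_k,J_k,g_k$ be the values of $F,J,g$ at $x^k$. If $g_k=0$, stop. Otherwise:

**Step 1:** Choose a subspace $V_k$ containing $g_k$, and a minimizer $v_k$ of $\|J_kv+F_k\|$ on $V_k$. Set $\delta_k=-g_k^Tv_k$.

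**Step 2:** Choose a symmetric matrix $D_k$ with eigenvalues in $[\underline M,\overline M]$. Draw $\xi_k$ uniformly from the unit ball of $\mathbb R^n$, independently of all that precedes. Set

$$p_k=\delta_k\left(-\frac{D_kg_k}{g_k^TD_kg_k}+\rho\,\frac{\xi_k}{\|g_k\|}\right),\qquad d_k(t)=t^2v_k+t(1-t)p_k. \tag{2}$$

**Step 3:** Let $t_k$ be the first of the numbers $t=1,\beta,\beta^2,\dots$ for which $d=d_k(t)$ satisfies

$$f(x^k+d)\le f(x^k)+\theta g_k^Td-\gamma\|d\|^3. \tag{3}$$

**Step 4:** Set $s_k=d_k(t_k)$ and $x^{k+1}=x^k+s_k$.

For $\gamma=\rho=0$, (2) and (3) are the parabola and the acceptance test of [6], with the safeguard a) omitted and with $t$ reduced by a fixed factor. In [6], $V_k$ is spanned by $g_k$ and a truncated Gauss-Newton direction. The choice $V_k=\mathbb R^n$ gives the exact Gauss-Newton step, which is Newton's step for a nonsingular square system. The first trial point is always $x^k+v_k$. The results of this section hold for all values of the $\xi_k$.

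**Theorem 2.1**

*Algorithm 2.1 is well-defined. If $K\subset\Omega$ is compact and contains no stationary point, there exists $C$ such that $x^k\in K$ implies*

$$t_k\le C\,[f(x^k)-f(x^{k+1})],\qquad \|J_ks_k\|\le Ct_k, \tag{4}$$

$$\sigma(x^k)\le Ct_k^{3/2},\qquad t_k\le C\|s_k\|^2. \tag{5}$$

*The constant depends only on the parameters, on $f$ and $K$, and on a bound for $\|J\|$ on $K$.*

**Proof.**

The vector $J_kv_k$ is the orthogonal projection of $-F_k$ on $J_kV_k$, and this subspace contains $J_kg_k$. Hence

$$\frac{\|g_k\|^2}{\|J_k\|^2}\le\frac{(F_k^TJ_kg_k)^2}{\|J_kg_k\|^2}\le\|J_kv_k\|^2=\delta_k\le\|F_k\|^2 .$$

So, on $K$, we have $c\le\delta_k\le C$ and $\|p_k\|\le C$. Since $\rho\le\frac12$,

$$\tfrac12t\delta_k\le-g_k^Td_k(t)\le\tfrac32t\delta_k\qquad(0\le t\le1). \tag{6}$$

By Taylor's formula, there exists $r_0>0$ such that

$$f(x^k+d)+\gamma\|d\|^3\le f(x^k)+g_k^Td+C\|d\|^2\qquad\text{for }\|d\|\le r_0 .$$

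If $t$ is rejected, it follows that either $\|d_k(t)\|>r_0$ or $C\|d_k(t)\|^2>\frac12(1-\theta)t\delta_k$. In both cases

$$\|d_k(t)\|\ge c\sqrt t. \tag{7}$$

For fixed $k$ we have $\|d_k(t)\|=O(t)$, so Step 3 terminates.

The first inequality in (4) follows from (3) and (6). The second follows from $\|J_kv_k\|\le C$ and $\|p_k\|\le C$.

To prove (5), let $\tau\in(0,\beta)$ be a small constant, and suppose first that $t_k\le\tau$. Then $t=t_k/\beta$ was rejected, and (7) gives $t^2\|v_k\|\ge c\sqrt t-Ct$. For $\tau$ small enough we obtain $t_k^2\|v_k\|\ge c\sqrt{t_k}$. Therefore

$$\sigma(x^k)\le\frac{\|J_kv_k\|}{\|v_k\|}\le Ct_k^{3/2},\qquad \|s_k\|\ge c\sqrt{t_k}-Ct_k\ge\tfrac c2\sqrt{t_k}.$$

If $t_k>\tau$, the first inequality in (5) holds because $\sigma$ is bounded on $K$. The second holds because (6) gives $\|s_k\|\ge ct_k$. □

We need a local description of singular points. Let $x^*$ be non-stationary, with $\dim\ker J(x^*)=r\ge1$. Split $\mathbb R^n$ into the orthogonal complement of this kernel and the kernel, and $\mathbb R^m$ into the range of $J(x^*)$ and its orthogonal complement. In the corresponding block form of $J(x)$, the block $J_{11}$ is invertible near $x^*$, and the other blocks vanish at $x^*$. The Schur complement

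$$S(x)=J_{22}-J_{21}J_{11}^{-1}J_{12}$$

is a $C^1$ matrix function with $m-n+r$ rows and $r$ columns. We have $S(x^*)=0$ and $S'(x^*)=J_{22}'(x^*)$. Block elimination shows that

$$\sigma(x)\ge c\,\sigma(S(x))\qquad\text{near }x^*. \tag{8}$$

**Definition 2.1**

A non-stationary point $x^*$ has *order at most* $q>0$ if there exists $c>0$ such that

$$\sigma(x)+\sigma(x')\ge c\|x'-x\|^q \tag{9}$$

whenever $x,x'$ are within distance $c$ of $x^*$ and $\|J(x^*)(x'-x)\|\le c\|x'-x\|$. It is a *fold* if $\ker J(x^*)$ is spanned by one unit vector $u$ and $F''(x^*)[u,u]$ is not in the range of $J(x^*)$.

Nonsingular points satisfy (9) for every $q$. Folds have order at most one. Indeed, at a fold $S$ is a vector and $S'(x^*)u\ne0$. Hence $\|S(x')-S(x)\|\ge c\|x'-x\|$ when $x,x'$ are near $x^*$ and $x'-x$ is nearly parallel to $u$, and (9) follows from (8).

**Theorem 2.2**

*Let $x^*$ be a non-stationary point of order at most $q$, where $q<3$. Then:*

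*(a) There exist a ball $U$ centered at $x^*$ and $c>0$ such that $x^k,x^{k+1}\in U$ implies*

$$\|s_{k+1}\|\ge\max\{2\|s_k\|,\;c\|s_k\|^{q/3}\}.$$

*(b) No sequence generated by Algorithm 2.1 converges to $x^*$.*

*(c) If $\gamma>0$, or more generally if $s_k\to0$, then $x^*$ is not a limit point of $(x^k)$.*

*In particular, if $\gamma>0$ and all non-stationary singular points are folds, then every limit point in $\Omega$ is stationary.*

**Proof.**

Apply Theorem 2.1 on a closed ball around $x^*$ without stationary points. Let $U$ be a concentric ball of small radius $\eta$, and let $x^k,x^{k+1}\in U$. By (4) and (5),

$$\|J(x^*)s_k\|\le\|J_ks_k\|+C\eta\|s_k\|\le C\|s_k\|^2+C\eta\|s_k\|\le C\eta\|s_k\|.$$

For small $\eta$ we may therefore apply (9). Together with (5), it gives

$$c\|s_k\|^q\le\sigma(x^k)+\sigma(x^{k+1})\le C\|s_k\|^3+C\|s_{k+1}\|^3 .$$

Since $q<3$ and $\|s_k\|\le2\eta$, the term $C\|s_k\|^3$ can be absorbed in the left-hand side. Thus $\|s_{k+1}\|\ge c\|s_k\|^{q/3}$, which exceeds $2\|s_k\|$ if $\eta$ is small. This proves (a).

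Since $s_k\ne0$, (a) shows that no sequence stays in $U$ forever. This proves (b).

If $\gamma>0$, then (3) implies $s_k\to0$. Suppose that $s_k\to0$ and that $x^*$ is a limit point. Choose $k$ such that $\|x^k-x^*\|<\eta/2$ and $\|s_j\|<\eta/4$ for all $j\ge k$. Let $x^\ell$ be the first subsequent iterate outside $U$. By (a),

$$\|x^\ell-x^k\|\le\sum_{j=k}^{\ell-1}\|s_j\|\le2\|s_{\ell-1}\|<\eta/2 .$$

Then $x^\ell\in U$, a contradiction. □

**Remark.**

Powell's example is $F(y,z)=(y,\;10y/(y+0.1)+2z^2)^T$. Its singular points lie on the line $z=0$, and the non-stationary ones are all folds. So Algorithm 2.1 cannot converge falsely on this problem.

The geometry behind the theorem is simple. At distance $\sigma$ from a fold, Newton's step has length about $1/\sigma$ and is almost tangent to the level surface of $f$. A displacement of length $\ell$ in this direction costs about $\ell^2$, while the first-order gain is about $t$. Backtracking stops when the two are comparable. On a line, $\ell\approx t/\sigma$, so $\ell\approx\sigma$ and the iterates can creep up to the fold. On the parabola, $\ell\approx t^2/\sigma$, so $\ell\approx\sigma^{1/3}$ and the iterate is thrown much farther from the fold than it was.

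## 3. GENERIC CONVERGENCE

Generic maps also have cusps and, in higher dimensions, points where the rank drops by more than one. Theorem 2.2 does not cover these in general.

In this section $L=\{x\in\Omega:f(x)\le f_0\}$ is a compact level set. We assume that $V_k,v_k,D_k$ are chosen by a fixed Borel rule from the data $x^j,F_j,J_j$, $j\le k$. We say that the algorithm *succeeds* if $\inf_k\|g_k\|=0$. It then stops at a stationary point or has a stationary limit point. If it does not succeed, all its iterates lie in one of the compact sets

$$K_N=\{x\in L:\|g(x)\|\ge1/N\},\qquad N=1,2,\dots$$

Both theorems below follow from the next lemma, which uses the gap between its exponent $5/4$ and the exponent $3/2$ in (5).

**Lemma 3.1**

*Let $E$ be an event on which the algorithm never stops and (4), (5) hold for all $k$ with a fixed constant. Suppose that, for all $k\ge0$ and $\alpha\in(0,1]$,*

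$$\mathbb P\left(E\cap\{t_k<1,\ \sigma(x^{k+1})\le\alpha t_k^{5/4}\}\right)\le C\alpha. \tag{10}$$

*Then $\mathbb P(E)=0$.*

**Proof.**

Define $W_k=\max\{0,\log(t_k^{5/4}/\sigma(x^{k+1}))\}$ on $E\cap\{t_k<1\}$, and $W_k=0$ elsewhere. By (10), $\mathbb P(W_k>w)\le Ce^{-w}$, so $\mathbb EW_k\le C$. Hence the variables

$$H_k=\sum_{j<k}(5/6)^{k-1-j}W_j$$

have bounded expectations. By Fatou's lemma, $\liminf H_k<\infty$ almost surely.

On $E$, (4) gives $\sum t_k<\infty$. Thus $\ell_k=\log(1/t_k)\to\infty$, and $t_k<1$ for all $k$ from some $k_0$ on. For these $k$, (5) gives

$$\tfrac32\ell_{k+1}\le C+\log\frac1{\sigma(x^{k+1})}\le C+\tfrac54\ell_k+W_k .$$

Therefore $\ell_{k+1}\le\frac56\ell_k+C+W_k$, and so $\ell_k\le\ell_{k_0}+6C+H_k$. It follows that $H_k\to\infty$ on $E$, whence $\mathbb P(E)=0$. □

To verify (10) we use a familiar device from random matrix theory (compare [10]):

(∗) *If $M$ has $r$ columns, at least $r$ rows, and $\sigma(M)\le\zeta$, then some column lies within $\sqrt r\,\zeta$ of the span of the others, which is a proper subspace.*

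To see this, take a unit vector $u$ with $\|Mu\|\le\zeta$ and divide $Mu$ by the component of $u$ of largest modulus.

We say that $F$ is *transversal* at a non-stationary singular point $x^*$ if the linear map $S'(x^*)$ is onto. Equivalently, $J$ is transversal at $x^*$ to the manifold of matrices with the rank of $J(x^*)$. For $m=n$ and $r=1$, this means that $\nabla\det J(x^*)\ne0$.

The condition is generic. The parametric transversality theorem [4, Chapter 3] states that, if a $C^\infty$ family of maps is transversal to a submanifold, then so is almost every member of the family. Apply it to $(x,B)\mapsto J(x)+B$. It shows that, if $F\in C^\infty$, then for almost every matrix $B$ the map $F(x)+Bx$ is transversal at all its non-stationary singular points.

**Theorem 3.1**

*Let $\rho>0$, and assume that $F$ is transversal at every non-stationary singular point of $L$. Then, for every $x^0\in L$, Algorithm 2.1 succeeds with probability one.*

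**Proof.**

Fix $K=K_N$. We claim that, for every ball $U$ of radius $h$ and every $\zeta>0$,

$$\operatorname{vol}\{x\in K\cap U:\sigma(x)\le\zeta\}\le C\zeta h^{n-1}. \tag{11}$$

By compactness, it suffices to prove this with $K$ replaced by a small neighborhood of any one of its points. Near a nonsingular point the set is empty for small $\zeta$, and for the other $\zeta$ the bound is trivial.

Near a singular point, transversality allows us to take the entries of $S(x)$ as part of a $C^1$ coordinate system. The change of coordinates and its inverse are Lipschitz, so the relevant part of $U$ is mapped into a cube of side $Ch$. By (8) and (∗), the condition $\sigma(x)\le\zeta$ confines one of the columns of $S$ to a slab of width $C\zeta$ determined by the other columns. Fubini's theorem gives (11).

Let $E$ be the event that all iterates lie in $K$. Condition on everything that precedes the drawing of $\xi_k$, and suppose that $x^k\in K$. For $t=\beta^j$ with $j\ge1$, the point $x^k+d_k(t)$ is uniformly distributed in a ball of radius

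$$t(1-t)\rho\,\delta_k/\|g_k\|\ge ct .$$

By (11), the probability that this point lies in $K$ and satisfies $\sigma\le\alpha t^{5/4}$ is at most $C\alpha t^{1/4}$. The accepted value $t_k$ depends on $\xi_k$, so we add these bounds over all $j\ge1$. The sum is at most $C\alpha$, which proves (10).

By Theorem 2.1 and Lemma 3.1, $\mathbb P(E)=0$. Taking the union over $N$ finishes the proof. □

We now turn to the deterministic algorithm. If $A(x)$ is a field of skew-symmetric $m\times m$ matrices, then

$$R_A(x)=(I-A(x))^{-1}(I+A(x))$$

is a field of rotations. The residuals $F$ and $R_AF$ have the same zeros, the same objective function $f$ and the same gradient $g$. The next theorem says that the algorithm works for almost all of these equivalent residuals, in a sense close to the prevalence of [5].

**Theorem 3.2**

*Let $\rho=0$, and let $F$ be any $C^2$ map for which $L$ is compact. There exists a random, compactly supported $C^2$ field $A$ of skew-symmetric matrices, whose law depends only on $L$ and $m$, with the following property. For each $\lambda>0$, with probability one, Algorithm 2.1 applied to $R_{\lambda A}F$ succeeds from Lebesgue-almost every $x^0\in L$.*

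*In particular, $F$ is the limit in $C^2$, uniformly on compact sets, of residuals with the same objective function for which the algorithm succeeds from almost every point of $L$.*

**Proof.**

*Construction.* Let $\chi$ be a smooth function with compact support, equal to $1$ near $[0,1]^n$. For each dyadic cube $\Gamma=a+[0,h]^n$ with $h\le1$ that meets $L$, take standard Gaussian skew-symmetric matrices $B_{\Gamma,0},\dots,B_{\Gamma,n}$, all independent. Define

$$A(x)=\sum_\Gamma h^{9/4}\,\chi\!\left(\frac{x-a}h\right)\left(B_{\Gamma,0}+\sum_{i=1}^n\frac{x_i-a_i}h\,B_{\Gamma,i}\right).$$

There are $O(2^{jn})$ terms with $h=2^{-j}$, and their supports have bounded overlap. The expected $C^2$ norm of their sum is therefore $O(2^{-j/4}\sqrt{j+1})$. Hence the series converges in $C^2$ almost surely.

We absorb $\lambda$ into $A$, allowing constants to depend on $\lambda$. Let $\tilde J$ be the Jacobian of $R_AF$. By Fubini's theorem, it suffices to prove almost sure success for a fixed $x^0\in L$. Fix $N$, and let $E$ be the event that $\|A\|_{C^1}\le N$ and all iterates lie in $K=K_N$. We must show that $\mathbb P(E)=0$.

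On $E$, $\tilde J$ is bounded on $K$ by a nonrandom constant. So (4) and (5) hold for $R_AF$ with a nonrandom constant. If $n=1$, then $\sigma(\tilde J)\ge\|g\|/\|F\|\ge c$ on $K$, which is incompatible with (4) and (5). Assume that $n\ge2$. We verify (10).

*The new iterate is far from the previous ones.* On $E$, (4) gives $f(x^j)-f(x^{k+1})\ge ct_k$ for all $j\le k$. Since $f$ is Lipschitz on $L$, there is a nonrandom $c_1>0$ such that

$$\|x^{k+1}-x^j\|\ge c_1t_k\qquad(0\le j\le k). \tag{12}$$

*The derivative of $A$ at the new iterate is still random.* The following argument is a form of local nondeterminism for Gaussian fields [8]. Let $\mathcal G$ be generated by the values of $A$ and $A'$ at $x^0,\dots,x^k$, together with the value of $A$ at $x^{k+1}$. (If the algorithm stops, repeat the last iterate.)

The test (3) involves only $f$ and $g$, which do not depend on $A$. Thus $t_j$ and $x^{j+1}$ are determined by the data at $x^0,\dots,x^j$. These data are continuous linear functionals of the Gaussian coefficients. Conditioning on them one at a time, we see that the law of the coefficients given $\mathcal G$ is the same as if the points had been fixed in advance. In particular, consider a finite-dimensional subspace of coefficient sequences on which all these functionals vanish. Given $\mathcal G$, the orthogonal projection of the coefficients on that subspace is standard Gaussian and independent of the complementary projection.

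We work on the $\mathcal G$-measurable event where $x^{k+1}\in K$, $\|A(x^{k+1})\|\le N$ and (12) holds. This event contains $E$. Take the largest dyadic $h\le1$ with $h\operatorname{diam}(\operatorname{supp}\chi)<c_1t_k$, so that $h\ge ct_k$. Let $\Gamma$ be a dyadic cube of side $h$ containing $x^{k+1}$. Consider the coefficient sequences supported on $\Gamma$ that satisfy

$$B_{\Gamma,0}=-\sum_{i=1}^n\frac{x_i^{k+1}-a_i}h\,B_{\Gamma,i}.$$

They produce the fields

$$\lambda h^{5/4}\chi\!\left(\frac{x-a}h\right)\sum_{i=1}^n(x_i-x_i^{k+1})B_{\Gamma,i}.$$

Such a field vanishes at $x^{k+1}$ and, by (12), near $x^0,\dots,x^k$. Its partial derivatives at $x^{k+1}$ are $\lambda h^{5/4}B_{\Gamma,i}$. The norm of its coefficient sequence is at most $\sqrt{n+1}$ times that of $(B_{\Gamma,1},\dots,B_{\Gamma,n})$. Consequently, given $\mathcal G$, the vector $(\partial_1A,\dots,\partial_nA)(x^{k+1})$ is Gaussian with covariance at least $ct_k^{5/2}I$.

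*The smallest singular value.* Evaluate everything at $x^{k+1}$, and put $Q=(I-A)^{-1}$. The matrix $M=R_A^T\tilde J$ has the same singular values as $\tilde J$. Its columns are

$$Me_i=Je_i+2Q^T(\partial_iA)QF .$$

The map $B\mapsto Q^TBQ$ is an automorphism of the space of skew-symmetric matrices, and its inverse has norm at most $(1+N)^2$. The map $B\mapsto BF$ sends this space onto $F^\perp$. It has the right inverse $w\mapsto(wF^T-Fw^T)/\|F\|^2$, which is bounded uniformly on $K$. Thus, given $\mathcal G$, the matrix $M-J$ is Gaussian on the space of matrices with columns in $F^\perp$, with covariance at least $ct_k^{5/2}I$.

Take orthonormal bases of $\mathbb R^m$ and $\mathbb R^n$ that begin with $F/\|F\|$ and $g/\|g\|$, respectively. Since $F^TM=g^T$,

$$M=\begin{pmatrix}\|g\|/\|F\|&0\\ b&G\end{pmatrix},$$

where $G$ has $m-1$ rows and $n-1$ columns. Given $\mathcal G$, $G$ has the law of a matrix with independent $N(0,ct_k^{5/2})$ entries plus an independent matrix. By (∗),

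$$\mathbb P(\sigma(G)\le\zeta\mid\mathcal G)\le C\zeta\,t_k^{-5/4}. \tag{13}$$

On $E$ we have $\|M\|\le C$ and $\|g\|/\|F\|\ge c$. For $u=(u_1,u')$ this gives $|u_1|\le C\|Mu\|$, and then $\sigma(G)\|u'\|\le\|Gu'\|\le C\|Mu\|$. As $\sigma(G)\le C$, we obtain $\sigma(M)\ge c\,\sigma(G)$. Together with (13), this proves (10), and Lemma 3.1 gives $\mathbb P(E)=0$.

The last assertion follows by taking $\lambda=1,\frac12,\frac13,\dots$ and one realization of $A$ that works for all these values. □

## 4. EXAMPLES

In all the examples $m=n=2$, $x=(y,z)$, $V_k=\mathbb R^2$, and the level sets are compact. At nonsingular points $v_k$ is Newton's step and $\delta_k=\|F_k\|^2$. Near the origin, $F\approx(1,1)^T$, $g\approx(1,0)^T$ and $\delta_k\approx2$. We omit the index $k$ when possible.

**Example 4.1 (order three is sharp).**

Let

$$F=(1+y+16z^2,\;1+z^4/4)^T.$$

Near the origin, $\sigma(x)$ is comparable with $|z|^3$, and the kernel of $J(0)$ is the $z$-axis. So the points $(y,0)$ with $y$ small have order at most three. *For all values of the parameters and of the $\xi_k$, the iterates converge to such a non-stationary point from an open set of starting points.*

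Suppose that $|y|\le\eta$ and $0<|z|\le\eta$, with $\eta$ small. The constants below do not depend on $\eta$. We have

$$v=(-f_1+32f_2/z^2,\;-f_2/z^3)^T.$$

The functions $\|\cdot\|^2$ and $z^4$ are convex, and $f_2>0$. Hence, for every $s=(s_y,s_z)$,

$$f(x+s)-f(x)\ge F(x)^T(F(x+s)-F(x))\ge g^Ts+16f_1s_z^2 .$$

By (6), the accepted step therefore satisfies $16f_1s_z^2\le\frac32t\delta$, and so $s_z^2\le t/5$.

On the other hand, $s_z=-t^2f_2/z^3+O(t)$. It follows that $t^{3/2}\le|z|^3(5^{-1/2}+C\sqrt t)$. This gives first $t=O(z^2)$, and then $t\le z^2$ and $|s_z|\le|z|/2$. By (5), $t\ge cz^2$. Thus, for small $\eta$,

$$\tfrac12\le\frac{z+s_z}{z}\le1-c,\qquad s_y=O(z^2).$$

If the starting point has $|y|<\eta/2$ and $z\ne0$ small enough, these estimates apply at every iteration. The iterates converge to a point $(y^*,0)$ with $|y^*|\le\eta$, where $g=(1+y^*,0)^T\ne0$.

So Theorem 2.2 is false for $q=3$, and transversality cannot be dropped from Theorem 3.1.

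The next two examples use a common observation. Suppose that $f$ is coercive, that $f(0,z)>f(0,0)$ for $z\ne0$, and that $\partial_z^2f(0)=2\kappa>0$. Let $x$ tend to the origin, and let the direction of $d$ tend to the $z$-axis. By compactness, $f(x+d)\le f(x)$ forces $\|d\|\to0$. For such short steps,

$$f(x+d)-f(x)-g(x)^Td=(\kappa+o(1))\|d\|^2. \tag{14}$$

This remains true if $F$ also receives a perturbation that tends to zero in $C^2(\mathbb R^2)$.

**Example 4.2 (an exceptional sequence at a cusp).**

Let

$$F=(1+y+z^2,\;1+yz+\tfrac23z^3)^T.$$

Here $\det J=y$ and $J\neq0$, so $F$ is transversal. Take $\rho=0$, $\beta=\frac12$, $\theta\le\frac12$ and $D_k=I$. (Near the origin, the scaling of [6] gives the same parabola.) *Some sequence generated by the algorithm converges to the origin, which is not stationary.*

Put $x=(\epsilon^3Y,\epsilon Z)$, with $(Y,Z)$ near $(\frac12,1)$. Then

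$$v=\left(\frac{2Z+O(\epsilon)}{\epsilon^2Y},\;-\frac{1+O(\epsilon)}{\epsilon^3Y}\right)^T,\qquad p=(-2,0)^T+O(\epsilon).$$

The condition $x+d(\epsilon^2/2)=((\epsilon/2)^3Y',(\epsilon/2)Z')$ becomes

$$\frac{\epsilon Y'}8=\frac Z{2Y}-1+O(\epsilon),\qquad \frac{Z'}2=Z-\frac1{4Y}+O(\epsilon),$$

where the remainders are smooth in $(Y,Z,\epsilon)$. For $\epsilon=0$, these equations say that $Y=Z/2$ and $Z'=2Z-1/Z$.

By the implicit function theorem, they can be solved as $(Y,Z)=\Phi_\epsilon(Y',Z')$ near $(\frac12,1)$. The map $\Phi_0$ fixes this point, and its Jacobian there has rows $(0,\frac16)$ and $(0,\frac13)$. So a small closed square centered at $(\frac12,1)$ is mapped into itself by $\Phi_\epsilon$ for all small $\epsilon$.

Let $\epsilon_k=2^{-k-k_0}$, with $k_0$ large. By compactness, the square contains points satisfying $(Y_k,Z_k)=\Phi_{\epsilon_k}(Y_{k+1},Z_{k+1})$ for all $k$. The points $x^k=(\epsilon_k^3Y_k,\epsilon_kZ_k)$ tend to the origin.

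It remains to check that Step 3 selects $t_k=\epsilon_k^2/2$. Consider the trial values $t=\mu\epsilon_k^2/2\le1$, with $\mu=1,2,4,\dots$ Uniformly in $\mu$, the trial step makes an angle $O(\epsilon_k)$ with the $z$-axis. Up to small relative errors, $\|d\|=\mu^2\epsilon_k/2$ and $-g^Td=\mu\epsilon_k^2$. Also,

$$f(0,z)=1+z^2(1+\tfrac23z+\tfrac12z^2)+\tfrac29z^6,$$

so (14) applies with $\kappa=1$. Up to small relative errors, the test (3) reads $\mu^3/4\le1-\theta$. It fails for $\mu\ge2$ and holds for $\mu=1$, as required.

Thus Theorem 3.1 is false for $\rho=0$.

**Example 4.3 (the straight line).**

For comparison, we record a form of the mechanism studied in [1, 9]. Replace the parabola by

$$d(t)=tv+t(1-t)\rho\,\delta\,\xi/\|g\|,$$

which is the usual line search if $\rho=0$. Let $F$ be within $\eta$, in $C^2(\mathbb R^2)$, of

$$(1+y+16z^2,\;1+z^2/2)^T.$$

*For small $\eta$, the iterates converge to a non-stationary fold from an open set of starting points.*

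Put $\phi=\det J$, and work in the ball $\|x\|\le\sqrt\eta$, with $o(1)$ referring to $\eta\to0$. There $\nabla\phi=e_2+o(1)$, and the curve $\phi=0$ passes within $O(\eta)$ of the origin. Where $\phi\neq0$, we have $d(t)=-t(e_2+o(1))/\phi$. The bounds (6) still hold, and (14) applies with $\kappa=33/2$.

It follows that every accepted $t$ is at most $\phi^2/5$, and that every $t\le c\phi^2$ passes the test. Therefore

$$\frac{\phi(x^{k+1})}{\phi(x^k)}=1-(1+o(1))\frac{t_k}{\phi(x^k)^2}\in[\tfrac34,\,1-c],\qquad \|s_k\|\le\tfrac14|\phi(x^k)| .$$

If $\|x^0\|<\sqrt\eta/2$ and $\phi(x^0)\ne0$ is small enough, the iterates stay in the ball. They converge to a point with $\phi=0$ and $g=(1,0)^T+o(1)$.

So Theorems 2.2, 3.1 and 3.2 all fail when the parabola is replaced by the line.

## 5. CONCLUSIONS

In [6], the parabola was introduced as an inexpensive substitute for a two-dimensional trust-region curve, and global convergence was obtained from separate tests on the Gauss-Newton step. We have shown that the parabola itself does much of the work of these tests.

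Without the tests, non-stationary folds repel the iterates. False convergence remains possible, even for polynomial residuals. On compact level sets, however, it is removed by a small random perturbation of the tangent when $F$ is transversal. For any $F$, it is also removed, from almost every starting point, by a small rotation of the residual. For line searches, false convergence survives both kinds of perturbation.

The global theorems have two limitations. They give $\inf_k\|g_k\|=0$, which guarantees termination for every positive gradient tolerance, but we have not proved that $g_k\to0$. Moreover, the perturbations in Theorem 3.2 are small only in $C^2$. We do not know whether the deterministic algorithm succeeds from almost every starting point for a generic $C^\infty$ residual with compact level sets. The behavior near cusps, illustrated by Example 4.2, is the first case to study.
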